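# A COMPARISON-BASED ALGORITHM FOR LINEARLY CONSTRAINED FINITE MINIMAX PROBLEMS

Claude

*Autonomous unpublished manuscript*

## Abstract

We minimize the maximum of $q$ smooth functions of $n$ variables over a polyhedron, using only exact comparisons of the objective at pairs of feasible points. We define a deterministic algorithm and prove that, for continuously differentiable components, every limit point is stationary. Suppose also that the objective is bounded below, that the component gradients are bounded on the initial level set and Lipschitz continuous near it, and that a known number $\nu\le\min\{q,n\}$ bounds their rank on that set. Then an $\epsilon$-stationary iterate is reached within $O(n\nu\epsilon^{-2}\log^3(n/\epsilon))$ comparisons as $\epsilon\to0$, with a constant independent of $q$ and of the constraints. When $n$ is at least of order $\epsilon^{-2}\log n$, we show that no deterministic method improves this bound by more than logarithmic factors, even if it receives exact objective values.

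*Key words:* Derivative-free optimization, finite minimax problems, comparison oracle, worst-case complexity.

*AMS subject classifications:* 65K05, 90C47, 90C56, 90C60

## 1. Introduction

In worst-case design and in data fitting, the objective is often the largest of several smooth quantities. When it is computed by a simulation, derivatives are usually missing. The individual quantities may be hidden too, and sometimes one can only tell which of two designs is worse. Polling a fixed set of directions is then unreliable, since at a kink all of them may point uphill although the point is not stationary.

Liuzzi, Lucidi and Sciandrone [1] treated the linearly constrained problem by sampling an exponential smoothing of the objective, which requires the values of all $q$ components. For twice continuously differentiable components and a radially unbounded objective, they proved that some limit point is stationary, and identified a subsequence whose limit points all are [1, Proposition 4.3 and Corollary 4.4]. Later methods that use component values include [2], [3] and [4]. In particular, Davar and Grapiglia [4] reach an $\epsilon$-stationary point with $O(n\epsilon^{-2})$ evaluations of the vector of components, not necessarily at feasible points.

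Less is known when the components are hidden. Mesh adaptive direct search [5], discrete gradients [6] and nonderivative gradient sampling [7] have asymptotic guarantees. For general Lipschitz functions, no deterministic polynomial bound is possible [8]. Protasov's convex method [9], applied to proximal subproblems, gives about $n^2\epsilon^{-2}$ objective values, up to logarithms. Zhang and Sra [10] obtain the order $\epsilon^{-2}$ from subgradients, with a factor that grows with the number of pieces. Complexity bounds for comparison methods on smooth objectives are given in [11], [12] and [13].

In this paper we strengthen the result of [1] in three respects.

- The algorithm uses only comparisons of the objective at feasible points.
- Every limit point is stationary, and continuous differentiability suffices.
- Under a further assumption, implied by the hypotheses of [1], the cost is of order $n\nu\epsilon^{-2}$ up to logarithms, where $\nu$ bounds the *rank* of the component gradients.

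The rank can be far below the number of pieces. For instance, the $\ell_1$ norm of $\nu$ smooth residuals is a maximum of $2^\nu$ functions whose gradients have rank at most $\nu$. We know of no earlier bound of this form for hidden components, even from exact objective values.

Two devices are used. The first extracts the gradient direction of one active component, at one comparison per bit, whatever kinks are nearby. The second is a cutting-plane method whose number of cuts is governed by $\nu$ and is unaffected by the constraints. Our results count oracle calls in exact arithmetic. The method compares extremely close points and computes integrals exactly, and we make no claim about its practical efficiency.

Section 2 states the problem and the assumptions. Section 3 develops the two devices. Section 4 contains the algorithm and its analysis. Section 5 gives the lower bound, which is proved in the appendices.

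## 2. Problem definition and stationarity measure

We consider
$$\min_{x\in\mathcal F} f(x),\qquad f(x)=\max_{1\le i\le q}f_i(x),\qquad \mathcal F=\{x\in R^n:Ax\le b\}, \tag{1}$$
where $A$, $b$ and a point $x_0\in\mathcal F$ are given. A *comparison* of $y,y'\in\mathcal F$ tells whether $f(y)\ge f(y')$. Norms are Euclidean, and
$$B(x)=\{i:f_i(x)=f(x)\},\qquad K(x,r)=\{y\in\mathcal F:\|y-x\|\le r\}.$$
We suppose that $\mathcal F$ has nonempty interior. This loses nothing: unless $\mathcal F$ is a single point, we can use orthonormal coordinates on its affine hull.

**Assumption 1.** *The functions $f_i$ are continuously differentiable on $R^n$.*

The next assumption is needed only for the complexity bounds.

**Assumption 2.** *There are $\Delta,G,L>0$ and an integer $\nu\ge1$ such that $f(x_0)-\inf_{\mathcal F}f\le\Delta$ and, for every $x\in\mathcal F$ with $f(x)\le f(x_0)$:*

*(a) for all $i$, $\|\nabla f_i(x)\|\le G$ and $\nabla f_i$ is $L$-Lipschitz on $K(x,1)$;*

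*(b) the vectors $\nabla f_1(x),\dots,\nabla f_q(x)$ span a space of dimension at most $\nu$.*

If the $f_i$ are twice continuously differentiable and $f$ is radially unbounded on $\mathcal F$, as in [1], then Assumption 2 holds by compactness, with $\nu=\min\{q,n\}$.

A point $x\in\mathcal F$ is *stationary* if $\max_{i\in B(x)}\nabla f_i(x)^Td\ge0$ for every feasible direction $d$ at $x$. We use the measure of [4] with unit radius:
$$\psi(x)=f(x)-\min_{y\in K(x,1)}\ell_x(y),\qquad \ell_x(y)=\max_{1\le i\le q}\{f_i(x)+\nabla f_i(x)^T(y-x)\}.$$
We call $x$ *$\epsilon$-stationary* if $\psi(x)\le\epsilon$. For $q=1$ and $\mathcal F=R^n$ we have $\psi(x)=\|\nabla f(x)\|$.

**Proposition 2.1.** *Let Assumption 1 hold.*

*(i) If $\bar x\in\mathcal F$ is stationary, then $\psi(\bar x)=0$. Otherwise $\psi$ is bounded away from zero near $\bar x$.*

*(ii) If $\psi(x)\ge\epsilon$, then $\|\nabla f_i(x)\|\ge\epsilon$ for $i\in B(x)$, and for each $r\in(0,1]$ some $y^*\in K(x,r)$ satisfies $\ell_x(y^*)\le f(x)-\epsilon r$.*

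**Proof.** The function $\ell_x$ is convex, equals $f(x)$ at $x$, and has directional derivatives $\max_{i\in B(x)}\nabla f_i(x)^Td$ there. Hence $x$ is stationary exactly when it minimizes $\ell_x$ on $\mathcal F$. If $\bar x$ does not, choose $\bar y\in\mathcal F$ with $\|\bar y-\bar x\|<1$ and $\ell_{\bar x}(\bar y)<f(\bar x)$. Near $\bar x$ we have $\psi(x)\ge f(x)-\ell_x(\bar y)$, and (i) follows by continuity.

The first claim of (ii) follows from $\ell_x(y)\ge f(x)+\nabla f_i(x)^T(y-x)$ for $i\in B(x)$. For the second, take $y^*=x+r(y-x)$, where $y$ minimizes $\ell_x$ on $K(x,1)$. □

## 3. Comparison-based descent conditions

In this section Assumption 1 holds. We fix $x\in\mathcal F$, $r\in(0,1]$ and an integer $\Lambda\ge1$, and write $K=K(x,r)$ and $\eta=2^{-\Lambda}$. Let $\Gamma$ be a constant and $\omega$ a nondecreasing function such that
$$\|\nabla f_i(y)\|\le\Gamma,\qquad \|\nabla f_i(y)-\nabla f_i(y')\|\le\omega(\|y-y'\|)$$
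for all $i$ and all $y,y'\in K$. The procedures use neither $\Gamma$ nor $\omega$.

For a smooth function, a comparison of nearby points gives the approximate sign of a directional derivative, and bisection then gives the gradient direction. Steps 2–4 below are the scheme of Zhang and Li [12]. For a max function, however, successive signs may belong to different components. We make them consistent by always moving to the *worse* point and then shrinking the step. Moving uphill to certify a cut goes back to the pyramid construction of Nemirovski and Yudin [14]. Rapidly decreasing steps appear in discrete gradients [6] and underlie lexicographic differentiation [15].

**Direction Step** $(y;z,u)$, for $y\in K$.

**Step 1.** Choose, by a fixed rule, a closed ball of radius $h>0$ inside $K\cap\{y':\|y'-y\|\le\eta r\}$. Let $z$ be its center and set $\delta=h/4$. The operation $\mathrm{Test}(d)$ acts on $z$ and $\delta$ as follows:

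> If $f(z+\delta d)\ge f(z)$, replace $z$ by $z+\delta d$ and report $+1$; otherwise report $-1$. In both cases replace $\delta$ by $\eta\delta$.

**Step 2.** *(Signs)* For $j=1,\dots,n$, set $s_j=\mathrm{Test}(e_j)$.

**Step 3.** *(Largest entry)* Set $l=1$. For $j=2,\dots,n$, set $l=j$ if $\mathrm{Test}(s_je_j-s_le_l)=+1$.

**Step 4.** *(Ratios)* Set $u_l=s_l$. For each $j\ne l$, start from $[\alpha,\beta]=[0,1]$, perform the following bisection $\Lambda$ times, and then set $u_j=s_j\alpha$:

> Put $\mu=(\alpha+\beta)/2$. If $\mathrm{Test}(s_je_j-\mu s_le_l)=+1$, set $\alpha=\mu$; otherwise set $\beta=\mu$.

**Step 5.** Return the current $z$ and the nonzero vector $u$.

**Proposition 3.1.** *The Direction Step makes fewer than $n(\Lambda+2)$ comparisons, all in $K$, and returns $z\in K$ with $\|z-y\|\le\eta r$. For each $i\in B(z)$ there is $\lambda\ge0$ such that*
$$\|\lambda u-\nabla f_i(z)\|\le3n^{3/2}\zeta,\qquad\text{where }\ \zeta=8\Gamma\eta+2\omega(2\eta r). \tag{2}$$

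**Proof.** There are $2n-1+(n-1)\Lambda$ tests. Every tested direction has norm at most $2$, and $\eta\le1/2$, so all points stay in the ball of Step 1.

Let $z$ be the final point, $i\in B(z)$ and $a=\nabla f_i(z)$. Consider any test, with direction $d$, step $\delta$ and report $s$. Denote by $z^+$ the point retained and by $z^-$ the other point. Then
$$z^+-z^-=s\delta d,\qquad f(z^+)\ge f(z^-),\qquad \|z-z^+\|\le4\eta\delta.$$
The functions $f$ and $f_i$ are $\Gamma$-Lipschitz on $K$ and agree at $z$. Therefore
$$f_i(z^+)\ge f(z^+)-8\Gamma\eta\delta\ge f_i(z^-)-8\Gamma\eta\delta.$$
The ball has diameter at most $2\eta r$, so the Mean-Value Theorem gives
$$s\,a^Td\ge-\zeta. \tag{3}$$
Thus the single vector $a$ agrees, up to $\zeta$, with all the reports.

Put $c_j=s_ja_j$. By (3), Step 2 gives $c_j\ge-\zeta$. Each test of Step 3 loses at most $\zeta$, so the final $l$ satisfies $c_j\le c_l+n\zeta$ for all $j$. The inequalities
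$$\alpha c_l-\zeta\le c_j\le\beta c_l+n\zeta$$
therefore hold at the start of the bisection for $j$, and (3) preserves them. At its end $\beta-\alpha=\eta$, whence $|c_j-\alpha c_l|\le n\zeta+\Gamma\eta\le(n+1)\zeta$.

Take $\lambda=\max\{c_l,0\}$, so that $|\lambda-c_l|\le\zeta$. Every entry of $\lambda u-a$ is then at most $(n+2)\zeta\le3n\zeta$ in absolute value, which proves (2). □

We use these directions as cuts. The center of gravity method [16] would need a number of cuts proportional to $n$. To replace $n$ by the rank we use a Gaussian measure, and we tilt it exponentially so that its mean is feasible. The tilted measure is an information projection in the sense of Csiszár [17]. In this way no cut is spent on the constraints.

Let $W=(K-x)/r$, a compact convex subset of the unit ball, and let $\gamma$ be the standard Gaussian measure on $R^n$. For a closed convex set $P$ with nonempty interior, define
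$$\Phi_P(\theta)=\min_{w\in W}\theta^Tw-\ln\int_Pe^{\theta^Tw}\,d\gamma(w),\qquad \Phi(P)=\sup_{\theta\in R^n}\Phi_P(\theta).$$
We need two known inequalities.

- *Grünbaum's inequality for log-concave densities* [18]. A closed half-space containing the mean of a log-concave probability density has probability at least $1/e$.
- *Šidák's inequality* [19]. For centered jointly Gaussian variables $X_1,\dots,X_N$ and numbers $c_t>0$, we have $\Pr(|X_t|\le c_t\text{ for all }t)\ge\prod_t\Pr(|X_t|\le c_t)$.

**Proposition 3.2.** *Suppose that $W\cap\operatorname{int}P\ne\emptyset$.*

*(i) $\Phi_P$ has a unique maximizer $\theta_P$. The probability measure $\pi_P$ on $P$ proportional to $e^{\theta_P^Tw}d\gamma(w)$ has its mean $c(P)$ in $W$.*

*(ii) If $u\ne0$ and $P'=\{w\in P:u^T(w-c(P))\le0\}$, then $\Phi(P')\ge\Phi(P)+0.45$.*

*(iii) If $w^*\in W$, and $C=-C$ is a closed set with $\gamma(C)>0$ and $w^*+C\subseteq P$, then $\Phi(P)\le\frac12-\ln\gamma(C)$.*

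**Proof.** (i) Let $P$ contain a ball of radius $3s>0$ centered at $w_0\in W$. For $\theta\neq0$, consider the ball of radius $s$ centered at $w_0+2s\theta/\|\theta\|$. It lies in $P$, its Gaussian measure is at least some $\kappa>0$ independent of $\theta$, and on it $\theta^Tw\ge\theta^Tw_0+s\|\theta\|$. Hence $\Phi_P(\theta)\le-s\|\theta\|-\ln\kappa$. Since $\Phi_P$ is continuous and strictly concave, it has a unique maximizer.

If $c(P)\notin W$, some $d$ satisfies $\min_{w\in W}d^Tw>d^Tc(P)$. The logarithm of the integral has gradient $c(P)$ at $\theta_P$. So, for small $t>0$,
$$\Phi_P(\theta_P+td)\ge\Phi_P(\theta_P)+t\Big(\min_{w\in W}d^Tw-d^Tc(P)\Big)+o(t)>\Phi_P(\theta_P),$$
a contradiction.

(ii) The density of $\pi_P$ is log-concave, so $1/e\le\pi_P(P')\le1-1/e$. Thus
$$\Phi(P')\ge\Phi_{P'}(\theta_P)=\Phi(P)-\ln\pi_P(P')\ge\Phi(P)+0.45.$$

(iii) For every $\theta$, translation and the symmetry of $C$ give
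$$\int_Pe^{\theta^Tw}d\gamma(w)\ge e^{\theta^Tw^*-\|w^*\|^2/2}\int_C\cosh\big((\theta-w^*)^Tv\big)\,d\gamma(v)\ge e^{\theta^Tw^*-1/2}\gamma(C).$$
Since $\min_{w\in W}\theta^Tw\le\theta^Tw^*$, the claim follows. □

**Local Search** $(x,r,\Lambda,N)$.

**Step 0.** Set $P_0=R^n$ and $t=0$.

**Step 1.** If $t=N$ or $W\cap\operatorname{int}P_t=\emptyset$, return the best of $x,z_0,\dots,z_{t-1}$.

**Step 2.** Set $w_t=c(P_t)$ and $y_t=x+rw_t$. Perform the Direction Step $(y_t;z_t,u_t)$.

**Step 3.** Set $P_{t+1}=\{w\in P_t:u_t^T(w-w_t)\le0\}$, increase $t$ by one and go to Step 1.

By Proposition 3.2(i), $y_t\in K$. So the procedure is well defined and makes at most $Nn(\Lambda+2)$ comparisons, all in $K$. It cannot measure a decrease of $f$, but the following conditions guarantee one.

**Proposition 3.3.** *Let $\psi(x)\ge\epsilon>0$, and let the vectors $\nabla f_i(x)$ span a space $V$ of dimension $d$. Suppose that*
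$$\omega(r)+3n^{3/2}\zeta\le\frac{\epsilon}{16},\qquad N\ge2+3d\ln\frac{24\sqrt n\,\Gamma}{\epsilon}, \tag{4}$$
*with $\zeta$ as in (2). Then the Local Search returns a point with value at most $f(x)-\epsilon r/4$.*

**Proof.** Suppose instead that $f(z_t)>f(x)-\epsilon r/4$ for every $z_t$ generated. By Proposition 2.1(ii), $\epsilon\le\Gamma$. Take $y^*$ from that proposition and put $w^*=(y^*-x)/r$.

Choose $i\in B(z_t)$ and let $a_t=\nabla f_i(x)\in V$. By Proposition 3.1 and (4), some $g_t=\lambda_tu_t$ with $\lambda_t\ge0$ satisfies
$$\|g_t-a_t\|\le\epsilon/16. \tag{5}$$
Moreover,
$$f_i(x)+a_t^T(z_t-x)\ge f(z_t)-r\omega(r),\qquad f_i(x)+a_t^T(y^*-x)\le f(x)-\epsilon r.$$
Subtracting gives $a_t^T(z_t-y^*)\ge11\epsilon r/16$. Replacing $z_t$ by $y_t$ costs at most $\Gamma\eta r\le\epsilon r/16$. Replacing $a_t$ by $g_t$ then costs at most $\epsilon r/8$. Consequently
$$g_t^T(w_t-w^*)\ge\epsilon/2. \tag{6}$$
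In particular $\lambda_t>0$, and $w^*$ satisfies each cut strictly. Hence all $N$ cuts are made.

Let $\Pi$ be the orthogonal projection onto $V$, and set
$$C=\Big\{v:\ \|\Pi v\|\le\frac{\epsilon}{8\Gamma},\quad |g_t^T(I-\Pi)v|\le\frac\epsilon4\ \text{ for all }t<N\Big\}.$$
Since $\|g_t\|\le2\Gamma$, we have $|g_t^Tv|\le\epsilon/2$ on $C$. By (6), $w^*+C\subseteq P_N$.

We now estimate $\gamma(C)$. Under $\gamma$, the vectors $\Pi v$ and $(I-\Pi)v$ are independent. The first condition holds on a cube in $V$ of half-side $\epsilon/(8\sqrt n\,\Gamma)\le1$. The standard normal density exceeds $1/6$ on $[-1,1]$, so this condition has probability at least $(\epsilon/(24\sqrt n\,\Gamma))^d$.

By (5), $\|(I-\Pi)g_t\|\le\epsilon/16$. Each of the other $N$ conditions therefore has probability at least $15/16$, by Chebyshev's inequality. Šidák's inequality now gives
$$-\ln\gamma(C)\le d\ln\frac{24\sqrt n\,\Gamma}{\epsilon}+0.07N.$$
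Finally, $\Phi(P_0)\ge\Phi_{P_0}(0)=0$. Parts (ii) and (iii) of Proposition 3.2 yield
$$0.45N\le\Phi(P_N)\le\frac12+d\ln\frac{24\sqrt n\,\Gamma}{\epsilon}+0.07N,$$
which contradicts (4). □

## 4. A comparison-based method and global convergence result

Comparisons cannot test for sufficient decrease, but they can select the best of several candidates. The algorithm therefore tries a range of radii and slowly increases the precision.

**CB Algorithm**

**Data.** $x_0\in\mathcal F$ and an integer $\nu\ge1$.

**Step 0.** Set $k=0$.

**Step 1.** *(Precision)* Set $\Lambda_k=\lceil\log_2(1600\,n^{3/2}(k+1))\rceil$.

**Step 2.** *(Local searches)* For $r=1,\frac12,\dots,2^{-\Lambda_k}$, perform the Local Search $(x_k,r,\Lambda_k,3\nu\Lambda_k)$.

**Step 3.** *(New point)* Let $x_{k+1}$ be the best of the points returned. Increase $k$ by one and go to Step 1.

All compared points are feasible and $f(x_{k+1})\le f(x_k)$. Iteration $k$ makes $O(n\nu\Lambda_k^3)$ comparisons. From here on, the constants in $O(\cdot)$ are absolute.

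**Proposition 4.1.** *Let Assumption 1 hold. For any choice of $\nu\geq 1$, every limit point of the sequence generated by Algorithm CB is a stationary point of Problem (1). If $f$ is radially unbounded on $\mathcal F$, limit points exist.*

**Proof.** Let $\bar x$ be a limit point. It is feasible, and $f(x_k)\to f(\bar x)$ by monotonicity. Suppose that $\bar x$ is not stationary. By Proposition 2.1(i), there are $\epsilon>0$ and infinitely many $k$ such that $\|x_k-\bar x\|\le1$ and $\psi(x_k)\ge\epsilon$.

On the compact set $K(\bar x,2)$ the gradients have a common bound $\Gamma$ and a common modulus of continuity $\omega$, with $\omega(t)\to0$ as $t\to0$. Fix $r=2^{-j}\le1$ with $\omega(r)\le\epsilon/32$. Since $\Lambda_k\to\infty$ and $d\le n$, for all large $k$ as above this radius is tried and (4) holds. Proposition 3.3 gives $f(x_{k+1})\le f(x_k)-\epsilon r/4$ infinitely often, which contradicts the convergence of $\{f(x_k)\}$.

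If $f$ is radially unbounded, the iterates lie in a compact level set. □

The next proposition bounds the total number of iterates that are not $\epsilon$-stationary. The algorithm is not given $L$, $G$, $\Delta$ or $\epsilon$.

**Proposition 4.2.** *Let Assumptions 1 and 2 hold, with the value of $\nu$ used in Algorithm CB, and let $0<\epsilon\le L$. Then at most*
$$T_\epsilon=\frac{256L\Delta}{\epsilon^2}+\frac{G+L}{\epsilon}$$
*indices $k$ satisfy $\psi(x_k)>\epsilon$. An $\epsilon$-stationary iterate is reached within $O\big(n\nu T_\epsilon\log^3(2nT_\epsilon)\big)$ comparisons.*

**Proof.** Fewer than $(G+L)/\epsilon$ indices have $k+1<(G+L)/\epsilon$. Let $k$ be any other index with $\psi(x_k)>\epsilon$. Then $\epsilon\le G$ and
$$\eta=2^{-\Lambda_k}\le\frac{\epsilon}{1600\,n^{3/2}(G+L)}.$$
Hence Step 2 tries a radius $r\in(\epsilon/(64L),\epsilon/(32L)]$. On $K(x_k,r)$ we can take $\omega(t)=Lt$ and $\Gamma=2G$. Then $\omega(r)\le\epsilon/32$ and
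$$3n^{3/2}\zeta\le3n^{3/2}\eta\,(16G+\epsilon/8)\le49n^{3/2}G\eta\le\epsilon/32.$$
Also $48\sqrt n\,G/\epsilon\le2^{\Lambda_k}$ and $\Lambda_k\ge10$, so
$$2+3\nu\ln(48\sqrt n\,G/\epsilon)\le2+3\nu\Lambda_k\ln2\le3\nu\Lambda_k.$$
Thus (4) holds, and $f(x_k)-f(x_{k+1})\ge\epsilon^2/(256L)$. This can happen at most $256L\Delta/\epsilon^2$ times, which proves the first claim. The second follows by summing the cost of the first $\lfloor T_\epsilon\rfloor$ iterations. □

**Corollary 4.3.** *Let Assumptions 1 and 2 hold with known $L$, $G$ and $\nu$, and let $0<\epsilon\le\min\{L,G\}$. Run Algorithm CB with the single radius $r=\epsilon/(32L)$ and the constant precision $\Lambda=\lceil\log_2(1600\,n^{3/2}G/\epsilon)\rceil$. Then an $\epsilon$-stationary iterate is reached within*
$$O\Big(n\nu\,\frac{L\Delta}{\epsilon^2}\,\log^2\frac{2nG}{\epsilon}\Big)$$
*comparisons.*

**Proof.** The preceding estimates give (4) whenever $\psi(x_k)>\epsilon$. Each such iteration decreases $f$ by at least $\epsilon^2/(128L)$ and makes $O(n\nu\Lambda^2)$ comparisons. □

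These bounds concern reaching an $\epsilon$-stationary iterate. The method does not certify which iterate it is: multiplying $f$ by a positive constant changes $\psi$ but no comparison.

## 5. A lower bound

With all component values available, $O(n\epsilon^{-2})$ vector evaluations suffice [4]. We show that, in high dimension, the additional factor $\nu$ is unavoidable up to a logarithm for deterministic methods that observe only the maximum. For one smooth function, lower bounds of order $nL\Delta\epsilon^{-2}$ in a similar range of dimensions are due to Xia and Yuan [20] and to Peng, Tang and Jia [21].

**Proposition 5.1.** *There are absolute constants $c,C>0$ with the following property. Let $L,\Delta,\epsilon>0$ and $S=L\Delta/\epsilon^2$, and suppose that*
$$S\ge C,\qquad n\ge CS\ln(2n),\qquad 1\le\nu\le n.$$
*Take $\mathcal F=R^n$ and $x_0=0$. For every deterministic method that queries exact values of $f$, there is an instance of (1) such that:*

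*(a) there are at most $\nu$ components, all infinitely differentiable, $f$ is radially unbounded, and Assumption 2 holds with $L$, $\Delta$, $\nu$ and $G=C\epsilon\sqrt n$;*

*(b) none of the first $c\,n\nu S/\ln(2\nu)$ queried points is $\epsilon$-stationary.*

An output point can be counted as one more query, and a comparison can be simulated by two queries. On these instances Corollary 4.3 uses $O(n\nu S\log^2n)$ comparisons, provided $\epsilon\le L$. So in this range exact objective values save a deterministic method at most logarithmic factors over comparisons. We do not determine the exact logarithmic factors, and we claim no lower bound for randomized methods or for fixed $n$.

## A. Appendix

We first construct a resisting oracle for a maximum of affine functions. The quantile rule and the use of Urysohn's inequality follow Kerger [22]. We replace volume by Gaussian mass, so that the loss is logarithmic in the number of pieces instead of the dimension.

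We use Prékopa's theorem that marginals of log-concave functions are log-concave. We also use Urysohn's inequality: the average over the unit sphere of the support function of a convex body $U\subset R^k$ is at least $(\operatorname{vol}U/\kappa_k)^{1/k}$. Here $\kappa_k\le(2\pi e/k)^{k/2}$ is the volume of the unit ball. See [23] for both results.

**Proposition A.1.** *There is an absolute constant $c_1\in(0,1]$ with the following property. Let $E$ be a Euclidean space of dimension $D\ge1$, let $p\ge1$, and let $N\le Dp/(8\log_2(2p))$. One can answer $N$ adaptive queries $(\alpha,u)\in R^p\times E$ so that, for all unit vectors $v$ in a set of normalized spherical measure at least $c_1$, there are $w_1,\dots,w_p$ in the unit ball of $E$ for which every answer equals $\max_i(\alpha_i+w_i^Tu)$ and*
$$\frac1p\sum_{i=1}^pw_i^Tv\ge c_1.$$

**Proof.** By rescaling $u$, we may let the $w_i$ range over the ball of radius $2\sqrt D$ and divide them by $2\sqrt D$ at the end. For a compact convex set $U\subset E$ of dimension $k$, put
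$$M(U)=(2\pi)^{-k/2}\int_Ue^{-\|w\|^2/2}\,d\operatorname{vol}_k(w)\le1,$$
where $\operatorname{vol}_0$ is counting measure. We maintain sets $U_1,\dots,U_p$. Initially each is the whole ball, so $M(U_i)\ge3/4$ by Markov's inequality.

Given a query, equip $U_i$ with the probability density proportional to $e^{-\|w\|^2/2}$. Let $\theta_i$ be the level that $\alpha_i+w^Tu$ exceeds with probability $1/(2p)$. If this function is constant on $U_i$, let $\theta_i$ be its value. Answer $\theta=\max_i\theta_i$. For one maximizing index, intersect $U_i$ with $\{\alpha_i+w^Tu=\theta\}$. For the other indices, intersect $U_i$ with $\{\alpha_i+w^Tu\le\theta\}$. Every choice of $w_i\in U_i$ then reproduces all the answers.

The sets cut by an inequality keep their dimension and at least a fraction $1-1/(2p)$ of $M$. The remaining set $U$ is either unchanged or replaced by a section $U'=U\cap\{\hat u^Tw=t_0\}$ of dimension one less, with $\hat u$ a unit vector parallel to $U$. In the second case the density $g$ of $\hat u^Tw$ satisfies
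$$M(U')=\sqrt{2\pi}\,g(t_0)M(U).$$
By Prékopa's theorem, $e^{t^2/2}g(t)$ is log-concave. Since $t_0$ is interior to the support, there is $\sigma$ such that
$$g(t)\le g(t_0)\,e^{\sigma(t-t_0)-(t-t_0)^2/2}.$$
Each side of $t_0$ has probability at least $1/(2p)$. Integrating over a side where $\sigma(t-t_0)\le0$ gives $1/(2p)\le g(t_0)\sqrt{\pi/2}$, that is, $M(U')\ge M(U)/p$.

Each query therefore multiplies $\prod_iM(U_i)$ by at least $p^{-1}(1-1/(2p))^{p-1}\ge1/(2p)$. After $N$ queries,
$$\sum_i-\ln M(U_i)\le p\ln\tfrac43+N\ln(2p)\le Dp,\qquad \sum_i(D-\dim U_i)\le N\le \frac{Dp}8.$$
So at least $p/2$ sets have both dimension $k\ge D/2$ and $M(U_i)\ge e^{-4D}$. For these, $\operatorname{vol}_kU_i\ge(2\pi)^{k/2}e^{-8k}$, and hence $(\operatorname{vol}_kU_i/\kappa_k)^{1/k}\ge e^{-8}\sqrt{k/e}$.

Let $h_i$ be the support function of $U_i$, and let $\xi$ be a standard Gaussian vector in $E$. A standard Gaussian vector in $R^k$ has expected norm at least $\sqrt{2k/\pi}$. Thus Urysohn's inequality gives $\mathbb E\,h_i(\xi)\ge c'D$ for these sets, with $c'>0$ absolute. For all the other sets, $\mathbb E\,h_i(\xi)\ge0$.

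Since $\mathbb E\|\xi\|\le\sqrt D$, the function $X(v)=(2p\sqrt D)^{-1}\sum_ih_i(v)$ has spherical average at least $c'/4$. As $X\le1$, we have $X\ge c_1:=c'/8$ on a set of measure at least $c_1$. For $v$ in this set, take $w_i\in U_i$ maximizing $w^Tv$. □

## B. Appendix

Here we prove Proposition 5.1. We force the method to face the oracle of Appendix A once for each link of a chain. The gated chain is modeled on that of Carmon, Duchi, Hinder and Sidford [24]. As in [21], its directions are fixed one stage at a time. All numbered constants are absolute.

Fix a nondecreasing $C^\infty$ function $\Psi$ equal to $0$ on $(-\infty,\frac12]$ and to $1$ on $[1,\infty)$, and let $\chi=1-\Psi$. For a small $\delta>0$ chosen below, set
$$\tau(s)=s\,\chi\Big(\frac{|s|}{2\delta}\Big),\qquad \Theta(s)=\int_0^s2\,\Psi\Big(\frac t{4\delta}\Big)\chi\Big(\frac t2\Big)dt.$$
Then $\tau(s)=s$ for $|s|\le\delta$, $\tau(s)=0$ for $|s|\ge2\delta$, and $\tau'$ is bounded independently of $\delta$. Also $0\le\Theta\le4$, $\Theta'\ge0$, $\Theta=0$ on $(-\infty,2\delta]$, and $\Theta'=2$ on $[4\delta,1]$.

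Let $v_1,\dots,v_T\in R^d$ be orthonormal, and let $E_j$ be the orthogonal complement of $v_1,\dots,v_{j-1}$. Let $w_{ji}\in E_j$, $i=1,\dots,p$, satisfy
$$\|w_{ji}\|\le1,\qquad\frac1p\sum_iw_{ji}^Tv_j\ge c_1. \tag{7}$$
For $x\in R^d$ write $s_0=1$, $s_j=v_j^Tx$ and $x^\perp=x-\sum_{j\ge1}s_jv_j$. Define
$$\rho_j(x)=x^\perp+\sum_{1\le k<j}\chi(s_k)v_k+s_jv_j+\sum_{k>j}\tau(s_k)v_k,$$
$$H(x)=\sum_{j=1}^T\Psi(s_{j-1})\Theta(s_j),\qquad J_i(x)=\sum_{j=1}^T\chi\big(9\|\rho_j(x)\|^2\big)\,w_{ji}^T\rho_j(x),$$
$$\varphi_i(x)=\tfrac12\|x\|^2-\chi\big(\|x\|^2/R^2\big)\big(H(x)+\beta J_i(x)\big),\qquad\bar\varphi=\frac1p\sum_i\varphi_i. \tag{8}$$

We now choose $\beta$, $\delta$ and $R$. If $\|\rho_j(x)\|\le1/3$, then $|s_j|\le1/3$ and $s_k>1/2$ for $k<j$. So the terms of $J_i$ have disjoint supports. Each $\rho_j$ acts coordinatewise in an orthonormal basis, with first derivatives bounded independently of $\delta$. It follows that $|J_i|\le1$ and $\|\nabla J_i\|\le C_1$, with $C_1\ge1$ independent of $\delta$. Fix
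$$\beta=\frac1{32C_1},\qquad\delta=\frac{\beta c_1}8.$$

With $\delta$ fixed, the Hessian of $J_i$ is bounded by an absolute constant. So is that of $H$, which is tridiagonal in the coordinates $s_j$ with bounded entries. Moreover $0\le H\le4T$ and $\|\nabla H\|=O(\sqrt T)$. The cutoff $\chi(\|x\|^2/R^2)$ has gradient $O(1/R)$ and Hessian $O(1/R^2)$.

Hence, for every $R\ge\sqrt T$, the product subtracted in (8) has gradient of norm at most $C_2\sqrt T$, and
$$\|\nabla^2\varphi_i\|\le C_3,\qquad\|\nabla\varphi_i-\nabla\bar\varphi\|\le C_3. \tag{9}$$
Fix $R=2(C_2+1)\sqrt T$.

**Proposition B.1.**

*(i) If $\|x\|\ge R$ or $s_T<1$, then $\|\nabla\bar\varphi(x)\|\ge\beta c_1/2$.*

*(ii) For each $j$ there are $\alpha_i(x)\in R$ and $u(x)\in E_j$, determined by $x$ and by the $v_k$ and $w_{ki}$ with $k<j$, such that $\varphi_i(x)=\alpha_i(x)+w_{ji}^Tu(x)$ whenever $\|x\|\ge R$, or $|s_k|\le\delta$ for all $k\ge j$.*

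**Proof.** (i) If $\|x\|\ge R/2$, then $\|\nabla\bar\varphi(x)\|\ge R/2-C_2\sqrt T\ge1$. Otherwise the cutoff equals $1$ near $x$. Put $Q=\frac12\|x\|^2-H$. If $\|\nabla Q(x)\|\ge1/16$, then $\|\nabla\bar\varphi(x)\|\ge1/16-\beta C_1=1/32$.

It remains to treat $\|\nabla Q(x)\|<1/16$. We have
$$v_k^T\nabla Q(x)=s_k-\Psi(s_{k-1})\Theta'(s_k)-\Psi'(s_k)\Theta(s_{k+1}), \tag{10}$$
without the last term when $k=T$. Let $j$ be the first index with $s_j<1$. Then $v_j^T\nabla Q(x)\le s_j-\Theta'(s_j)$, which forces $-1/16<s_j<4\delta$.

The component of $\nabla Q(x)$ orthogonal to all the $v_k$ is $x^\perp$. By (10), $v_k^T\nabla Q(x)=s_k$ whenever $|s_k|\le2\delta$. Since $\chi(s_k)=0$ for $k<j$, we obtain
$$\|\rho_j(x)\|^2\le\|\nabla Q(x)\|^2+s_j^2\le1/128.$$
Thus $J_i=w_{ji}^T\rho_j$ near $x$. By (7), $v_j^T\nabla\bar\varphi(x)\le4\delta-\beta c_1=-\beta c_1/2$.

(ii) For $\|x\|\ge R$, take $\alpha_i=\|x\|^2/2$ and $u=0$. Now suppose that $|s_k|\le\delta$ for all $k\ge j$. The terms of $H$ with index at least $j$ vanish. So do the terms of $J_i$ with index greater than $j$, because $\chi(s_j)=1$.

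For $k\le j$, the projection of $\rho_k(x)$ on $E_j$ equals the projection $\Pi_jx$ of $x$, and the rest of $\rho_k(x)$ involves only $v_1,\dots,v_{j-1}$. Substituting these expressions in (8) gives the required form, with
$$u=-\beta\,\chi(\|x\|^2/R^2)\,\chi(9\|\rho_j\|^2)\,\Pi_jx.$$
We use the substituted formulas to define $\alpha_i$ and $u$ at all $x$. □

**Proof of Proposition 5.1.** Let $p=\min\{\nu,\lfloor n/2\rfloor\}$ and $d=n-p+1$. Identify $R^n$ isometrically with $R^d\times Z$, where $Z=\{z\in R^p:\sum_iz_i=0\}$, and set
$$F_i(x,z)=\varphi_i(x)+\sqrt p\,z_i,\qquad F=\max_iF_i.$$
We first treat these normalized functions. Let $T\ge1$ satisfy $n\ge C_4T\ln(2n)$, with $C_4$ large. Then $\dim E_j\ge n/4$ for all $j$.

Divide the queries into $T$ stages of $N=\lfloor np/(32\log_2(2p))\rfloor$ queries each, adding arbitrary queries if the method stops. In stage $j$, answer a query $(x,z)$ by Proposition A.1 in the space $E_j$, with offsets $\alpha_i(x)+\sqrt p\,z_i$ and vector $u(x)$ from Proposition B.1(ii).

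At the end of the stage at most $n^3$ queries have been made in total. By the spherical cap bound [25], a uniform unit vector $v\in E_j$ satisfies
$$\Pr(|v^Tx|>\delta)\le2\exp\big(-n\delta^2/(8R^2)\big)\qquad\text{if }\|x\|<R.$$
For large $C_4$ this is less than $c_1/n^3$. We can therefore choose $v_j$ in the set given by Proposition A.1 so that $|v_j^Tx|\le\delta$ for every query so far with $\|x\|<R$. That proposition then supplies vectors $w_{ji}$ satisfying (7).

After $T$ stages, each query of stage $j$ has $\|x\|\ge R$, or $|s_k|\le\delta$ for all $k\ge j$. By Proposition B.1(ii), all answers are true values of the final function $F$. By Proposition B.1(i), $\|\nabla\bar\varphi(x)\|\ge\beta c_1/2$ at every query.

At such a point define
$$\dot x=-\frac{\nabla\bar\varphi}{\|\nabla\bar\varphi\|},\qquad\dot z_i=-\frac{(\nabla\varphi_i-\nabla\bar\varphi)^T\dot x}{\sqrt p}.$$
Then $\dot z\in Z$, and $\|\dot z\|\le C_3$ by (9). Every $F_i$ has derivative $-\|\nabla\bar\varphi\|$ along $(\dot x,\dot z)$. So at each query there is a unit direction along which all components have slope at most $-c_2$, for some $c_2>0$.

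We also have $F(0,0)=0$ and
$$F(x,z)\ge\tfrac12\|x\|^2-5T+\sqrt p\,\max_iz_i,\qquad \max_iz_i\ge\|z\|_\infty/p\ \text{ on }Z.$$
Hence $F$ is radially unbounded and $\inf F\ge-5T$. On its initial level set $\|x\|^2\le10T$, so there $\|\nabla F_i\|=O(\sqrt T+\sqrt p)=O(\sqrt n)$.

Finally, apply this construction to the rescaled method, with $f_i(y)=\mu F_i(y/\lambda)$ and
$$\lambda=\frac{2C_3\epsilon}{c_2L},\qquad\mu=\frac{2\epsilon\lambda}{c_2},\qquad T=\Big\lfloor\frac{\Delta}{5\mu}\Big\rfloor=\Big\lfloor\frac{c_2^2S}{20C_3}\Big\rfloor.$$
For large $C$, this $T$ is admissible and is at least a constant multiple of $S$. The gradients of the $f_i$ are $L$-Lipschitz, they are $O(\epsilon\sqrt n)$ on the initial level set, and the initial gap is at most $\Delta$. This gives (a).

At each of the first $TN$ queries, all components have slope at most $-2\epsilon$ along a common unit direction, so $\psi\ge2\epsilon$. Since $\nu/3\le p\le\nu$, we have $TN\ge c\,n\nu S/\ln(2\nu)$, which gives (b). □
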